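\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsfonts,amsmath,amssymb}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\F}{{\mathbb F}}
\newcommand{\sech}{{\rm sech}}
\newcommand{\state}[1]{\medskip\noindent{\bf #1.}\ }
\newcommand{\pf}{\smallskip\noindent{\it Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Eigenvalue statistics of Gaussian pencils:\\ the five fold way for real eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stable crossings of zero energy occur in five symmetry classes. For a pencil $A-zB$ of
independent Gaussian matrices, one class gives the statistics of the real Ginibre ensemble.
We treat the other four, in which $A$ and $B$ are real symmetric, complex Hermitian, quaternion
Hermitian or real antisymmetric. In each, all correlations of the real and complex eigenvalues
have a scaling limit at the real axis, which is expressed through explicit finite dimensional
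integrals. In the last three classes the ratio of the variance to the mean of the number of real
eigenvalues is shown to converge. For antisymmetric pencils, a model of fermion parity switches,
the limiting two-point function is a single integral and the ratio tends to $2\sqrt2-9/4$.
\end{abstract}

\maketitle

Among the ten symmetry classes of random matrix theory \cite{AZ}, there are five in which a
Hamiltonian depending on one real parameter can cross zero energy in a way that no small
perturbation removes. They are the classes whose invertible matrices form a disconnected set
\cite{Ki}. The components are labelled by the number of negative eigenvalues in Dyson's classes
AI, A and AII, by the sign of a real determinant in class BDI, and by the sign of a real Pfaffian
in class D. The simplest random family is the pencil $A-zB$, with $A$ and $B$ independent and
Gaussian. Its crossings are the real eigenvalues of the non-Hermitian matrix $B^{-1}A$. The five
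corresponding classes of non-Hermitian matrices were found numerically in \cite{XK} to have five
different statistics on the real axis.

Class BDI is the best understood. Edelman, Kostlan and Shub \cite{EKS} found the mean number
$E_N$ of real eigenvalues, both for one real Gaussian matrix and for a pencil. Forrester and Nagao
\cite{FN} obtained the correlations of the real Ginibre ensemble as Pfaffians (see also \cite{BS}),
and deduced that the variance satisfies
\begin{equation}\label{gin}
{\rm Var}_N\sim(2-\sqrt2)E_N .
\end{equation}
Forrester and Mays \cite{FM} did the same for the pencil. In class A, a Gaussian model with $B$
a fixed indefinite metric describes the Wilson Dirac operator, and it too is Pfaffian \cite{KVZ,Kg}.

The other three classes also have applications. In class D the crossings are the switches of
ground state fermion parity in a Josephson junction. Beenakker et al.~\cite{Be} found numerically
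that these repel linearly and resemble the real eigenvalues of the Ginibre ensemble. In class AI
the crossings enter the Betti numbers of an intersection of two random quadrics, and this led
Lerario and Lundberg \cite{LL} to compute their mean number.

For these three classes the Schur decomposition does not lead to a product formula for the joint
density, so skew orthogonal polynomials have no starting point. Even for their complex counterparts,
which have no real eigenvalues, the joint density has only recently been identified, as a Calogero
scattering state \cite{XCR}. The parametric correlations of Simons and Altshuler \cite{SA} count
crossings with a sign or with an inverse velocity. To our knowledge, no large $N$ formula for the
correlations of the crossings themselves, and no analogue of (\ref{gin}), is known in these classes.

In this Letter we obtain all the limiting correlations at the real axis for Gaussian pencils in
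classes AI, A, AII and D, without using the joint density. Theorem 1 reduces the $n$-point function
to an average over pencils of size $n$, and Theorem 2 gives its scaling limit. In class AI both
carry a sign, which Theorem 5 removes in the limit. Theorem 3 treats the variance in classes A, AII
and D, and Theorem 4 gives, for class D,
\begin{equation}\label{main}
{\rm Var}_N\sim\Big(2\sqrt2-\frac94\Big)E_N,\qquad E_N\sim2\sqrt{N/\pi}.
\end{equation}
The constant $0.5784\ldots$ is close to the value $0.5857\ldots$ in (\ref{gin}), but is not equal
to it. We build on three known ideas: counting eigenvalues by deflation \cite{EKS}, the duality for
averaged characteristic polynomials \cite{BH}, and the spin variables of Tribe and Zaboronski \cite{TZ}.

\begin{table}[h]
\begin{tabular}{|c||c|c|c|c|c|c|c|c|c|}\hline
class & entries of $V_N$ & entries of $V_n^\vee$ & $\F$ & $\nu$ & $\gamma$ & $\kappa=2\gamma\nu$
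& $\beta=\kappa\nu$ & $\omega$ & $\pi^{3/2}\rho$\\ \hline
AI & real & quaternion & $\mathbb R$ & 1 & $1/2$ & 1 & 1 & $-1/2$ & $2$\\
A & complex & complex & $\mathbb C$ & 1 & $1$ & 2 & 2 & $0$ & $\sqrt2$\\
AII & quaternion & real & $\mathbb H$ & 2 & $1/2$ & 2 & 4 & $1/2$ & $1/\sqrt2$\\
D & imaginary & imaginary & $\mathbb R$ & 2 & $1/2$ & 2 & 4 & $-1/2$ & $\sqrt2$\\ \hline
\end{tabular}
\caption{\label{t1}The four classes. The number $\rho$ is the scaled density of real eigenvalues.}
\end{table}

We regard all matrices as complex, a quaternion being a $2\times2$ block. Let $V_N$ and $V_n^\vee$
be the Hermitian matrices of sizes $d=\nu N$ and $2\nu n$ with entries as in Table \ref{t1}. Thus in
class D they are $i$ times real antisymmetric. For $Y\in V_n^\vee$ we write $Y_{jk}$, $1\le j,k\le n$,
for its blocks of size $2\nu$. A random element of either space is {\it standard} if its density is
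proportional to $e^{-\gamma\Tr H^2/2}$. A rectangular matrix over $\F$ is standard if its density
is proportional to $e^{-\gamma\Tr W^*W}$.

Let $A,B\in V_N$ be independent and standard. Then $\det(A-zB)=\pm p(z)^\nu$ with $p$ real of degree
$N$. The roots of $p$, which are almost surely simple, will be called the eigenvalues. Put
\[
M_{N,n}(\varphi)=\Big\langle\sum_S\epsilon(S)\varphi(S)\Big\rangle ,
\]
where $S$ runs over the sets of $n$ eigenvalues that are closed under complex conjugation. In classes
A, AII and D we take $\epsilon=1$. The density of $M_{N,n}$ on sets with $r$ real points is then the
correlation function of $r$ real eigenvalues and $(n-r)/2$ conjugate pairs. In class AI we take $n$
even, and if $x_1<\dots<x_r$ are the real points of $S$,
\begin{equation}\label{eps}
\epsilon(S)=(-1)^{\#\{\text{real eigenvalues in }(x_1,x_2)\cup(x_3,x_4)\cup\dots\cup(x_{r-1},x_r)\}} .
\end{equation}

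We begin with the duality. Set $m=\nu(N-n)$. For $\Sigma_1,\dots,\Sigma_n$ in the complexification of
$V_n$, and $Y$ in that of $V_n^\vee$, define
\begin{equation}\label{F}
F(Y)=\det\big(1+i[Y_{jk}\otimes\Sigma_k]_{j,k=1}^n\big)^\gamma .
\end{equation}
When $\gamma=1/2$ the matrix added to $1$ is a product of two antisymmetric matrices. The determinant
is then the square of a polynomial, and $F$ denotes that polynomial with $F(0)=1$. Similarly, in class
AI, $(\det Y)^{1/2}$ is the polynomial equal to $1$ at $Y=1$. Given nonzero numbers $c_{jk}=c_{kj}$ and
independent standard $G,G'\in V_n^\vee$, set
\[
Q_{jk}=c_{jk}^{1/2}G_{jk},\qquad \tilde Q_{jk}=c_{jk}^{-1/2}(G_{jk}+iG'_{jk}).
\]

\state{Lemma}{\it Let $A',B'\in V_{N-n}$ and the $m\times\nu n$ matrix $W$ be independent and standard.
Let $K_j=\xi_jA'+\eta_jB'$ with $\xi_j,\eta_j\in\mathbb C$, and suppose $c_{jk}=\xi_j\xi_k+\eta_j\eta_k\ne0$. Then}
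\begin{equation}\label{dual}
\Big\langle\prod_{j=1}^n\det(K_j-W\Sigma_jW^*)^\kappa\Big\rangle=\big\langle\det(iQ)^{\gamma m}F(\tilde Q)\big\rangle .
\end{equation}

\pf For $\gamma=1/2$ the complexifications of $V$ and $V^\vee$ are given by $Y^T=\pm gYg^{-1}$ and
$Y^T=\pm fYf^{-1}$. Here $(g,f,\pm)$ is $(1,J,+)$, $(J,1,+)$, $(1,1,-)$ in classes AI, AII, D, with $J$
a direct sum of $2\times2$ symplectic units. Let $\psi_j$ be $m\times2\nu$ matrices of Grassmann
generators and $\bar\psi_j=f^{-1}\psi_j^Tg$. In class A let $\bar\psi_j$ consist of further generators.
Then $\psi_j\bar\psi_j$ has the symmetry of $V$, and $\Psi=[\bar\psi_j\psi_k]$ has that of $V^\vee$. With a
common normalization of the Berezin integral,
\[
\int d\psi\,e^{\gamma\sum_j\Tr\bar\psi_jH_j\psi_j}=\prod_j(\det H_j)^\kappa,\qquad
\int d\psi\,e^{\gamma\Tr Y\Psi}=(\det Y)^{\gamma m}.
\]
Take $H_j=K_j-W\Sigma_jW^*$. The average over $A',B'$ gives
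$\exp(-\frac\gamma2\sum c_{jk}\Tr\Psi_{jk}\Psi_{kj})=\langle e^{i\gamma\Tr Q\Psi}\rangle$. The average over $W$
gives $\det(1-{\cal L})^{-\gamma}$, where ${\cal L}=\sum_j\psi_j\bar\psi_j\otimes\Sigma_j^T$. Since
$\Tr{\cal L}^r=-\Tr[\Psi_{jk}\otimes\Sigma_j^T]^r$, this equals $F(i\Psi^T)$. Now shift $G$, and use the fact
that $G+iG'$ has zero covariance. This shows
$\langle F(\tilde Q^T)e^{i\gamma\Tr Q\Psi}\rangle=F(i\Psi^T)\langle e^{i\gamma\Tr Q\Psi}\rangle$. Integrating over
$\psi$ and transposing $G$ and $G'$ gives (\ref{dual}). \done

For $a,b\in V_n$ we write $X=b^{-1}a$, and $z_1,\dots,z_n$ for the eigenvalues of the pencil $a-zb$.

\state{Theorem 1}{\it Let $n<N$, with $n$ even in class AI. Let $a,b\in V_n$ and the $\nu n\times\nu n$
matrix $\Gamma$ be independent and standard. For bounded measurable $\varphi$,
\begin{equation}\label{finite}
M_{N,n}(\varphi)=\frac1{\langle|\det\Gamma|^{2\gamma m}\rangle}
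\Big\langle\frac{\varphi(\{z_1,\dots,z_n\})}{\det(1+XX^*)^{\gamma m}}\,
\big\langle\det(iQ)^{\gamma m}F(\tilde Q)\big\rangle_{G,G'}\Big\rangle_{a,b},
\end{equation}
where $c_{jk}=1+z_jz_k$, $\Sigma_j=\Lambda(X-z_j)b^{-1}\Lambda$ and $\Lambda=(1+XX^*)^{-1/2}$.}

\pf Almost surely $B^{-1}A$ is diagonalizable with $\nu$-dimensional eigenspaces $E_z$. The Hermitian form
$B$ pairs $E_z$ only with $E_{\bar z}$. When $\nu=2$, the $E_z$ are mutually orthogonal planes for the
alternating form $gB$. Hence $S\mapsto P=\bigoplus_{z\in S}E_z$ is a bijection onto the invariant subspaces
of dimension $\nu n$ that are defined over $\F$ and on which $B$ is nondegenerate.

We count these subspaces by the Kac--Rice formula \cite{AW} on the Grassmannian. By invariance it suffices
to work at the span $P_0$ of the first $\nu n$ coordinates. It is invariant precisely when
\[
B=\begin{pmatrix}b&W^*\\W&B'\end{pmatrix},\qquad A=\begin{pmatrix}a&X^*W^*\\WX&A'\end{pmatrix}.
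\]
In that case $\det(A-zB)=\det(a-zb)\det(\tilde A-z\tilde B)$, where
\[
\tilde A-z\tilde B=A'-zB'-W(X-z)b^{-1}W^* .
\]
Given $a,b$, the density of $A_{21}-WX$ at $0$ is $g_0\det(1+XX^*)^{-\gamma m}$, where $g_0$ is the
standard density at $0$. Conditionally on its vanishing, $W$ is a standard matrix times $\Lambda$. (In
class D there is also a factor $i$, which cancels.)

A nearby subspace is spanned by the columns of $u=\binom1Y$. It is invariant when the lower block of
$Au-Bu(u^*Bu)^{-1}u^*Au$ vanishes. The derivative of this block at $Y=0$ is $Y\mapsto\tilde AY-\tilde BYX$.
Triangularizing $X$ shows that its real determinant is
\begin{equation}\label{jac}
\prod_{j=1}^n\det(\tilde A-z_j\tilde B)^\kappa .
\end{equation}
For $\kappa=2$ this is the square of a real number. In class AI its sign is (\ref{eps}), because the roots
of $\det(\tilde A-z\tilde B)$ are the eigenvalues outside $S$. So the factor $\epsilon$ removes the absolute
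value from the Kac--Rice formula, and the Lemma applies.

Finally, a uniformly distributed subspace has $Y=\Gamma'\Gamma^{-1}$ with $\Gamma,\Gamma'$ standard. The density of
$Y$ at $0$ is $g_0\langle|\det\Gamma|^{2\gamma m}\rangle$, and the volume of the Grassmannian is its reciprocal. \done

The dimension of the integral in (\ref{finite}) does not depend on $N$, so its limit can be taken. Let
${\cal M}_n=\{q\in V_n^\vee:q^2=1,\ \Tr q=0\}$, with invariant probability measure $dq$. Let ${\cal K}_n$
be the group of unitary $\nu n\times\nu n$ matrices over $\F$. Lebesgue measures and volumes refer to the norms
in which the standard densities are $e^{-\pi\|\cdot\|^2}$. Put
\[
C_n=2^{({\rm codim}\,{\cal K}_n-{\rm codim}\,{\cal M}_n)/2}\,{\rm vol}\,{\cal M}_n/{\rm vol}\,{\cal K}_n ,
\]
the codimensions being taken in the matrices over $\F$ and in $V_n^\vee$ respectively.

\state{Theorem 2}{\it Let $\varphi$ be bounded and measurable with bounded support, and let $n$ be even in
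class AI. Then
\begin{equation}\label{limit}
\lim_{N\to\infty}M_{N,n}\big(\varphi(\sqrt d\;\cdot)\big)=C_n\int_{V_n^2}da\,db\;\varphi(\{z_j\})\,
e^{-\frac\gamma2\Tr b^2-\gamma\Tr XX^*}\int_{{\cal M}_n}dq\;e^{\frac\gamma2\Tr(Zq)^2}F(q),
\end{equation}
where $Z={\rm diag}(z_j1_{2\nu})$ and $F$ is formed with $\Sigma_j=(X-z_j)b^{-1}$. The integral converges absolutely.}

\pf Replace $a$ by $a/\sqrt d$ in (\ref{finite}), so that $c_{jk}=1+z_jz_k/d$. By analytic continuation
from positive $c_{jk}$, the average over $Q=\sqrt m\,q$ is an integral over $V_n^\vee$ with weight
$\exp(-\frac{\gamma m}2\sum\Tr q_{jk}q_{kj}/c_{jk})$. The modulus of $(\det q)^{\gamma m}e^{-\gamma m\Tr q^2/2}$ is
maximal on $q^2=1$, with a nondegenerate normal Hessian equal to twice that of the Gaussian. The part
$\Tr q=0$ of this set has the largest dimension, and there $\det(iq)^{\gamma m}=1$. Laplace's method gives
\[
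\frac{\langle\det(iQ)^{\gamma m}u(\tilde Q/\sqrt m)\rangle}{\langle\det(iG)^{\gamma m}\rangle}
\to\int_{{\cal M}_n}dq\,e^{\frac\gamma2\Tr(Zq)^2}u(q)
\]
for each polynomial $u$, uniformly for bounded $z_j$. It also gives
\[
\langle\det(iG)^{\gamma m}\rangle\sim(m/e)^{\gamma\nu nm}\,m^{\dim{\cal M}_n/2}\,2^{-{\rm codim}\,{\cal M}_n/2}\,{\rm vol}\,{\cal M}_n ,
\]
and the same formula with ${\cal K}_n$ for $\langle|\det\Gamma|^{2\gamma m}\rangle$. In the order of Table \ref{t1},
$\dim{\cal M}_n=n^2,\,2n^2,\,4n^2,\,4n^2-2n$. In each case this is $\dim{\cal K}_n+\dim V_n$, so the powers of $m$ cancel
against the rescaling of $a$. The integrand therefore converges pointwise to that of (\ref{limit}).

It remains to dominate it. Since $|\det(1+UV)|^2\le\det(1+UU^*)\det(1+V^*V)$, the coefficients of $F$ are
bounded by a constant times
\[
\Theta(a,b)=\prod_j\det(1+\Sigma_j^*\Sigma_j)^{\kappa/2},\qquad\Sigma_j=(X-z_j)b^{-1}.
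\]
So for each fixed $r$ and all large $N$, the integrand is at most $Ce^{-\gamma\Tr b^2/2}(1+\|X\|)^{-r}\Theta$.

To see that this is integrable for some $r$, take $N=2n$ in the proof of Theorem 1 and keep the absolute
value on (\ref{jac}). The resulting integral is a mean number of subsets, so it is finite. Each factor in
(\ref{jac}) is a polynomial of bounded degree in the standard matrices $A',B',W$. By compactness, the mean
modulus of their product is at least a constant times the product of their norms. The norm of
$\det(A'-zB'-W\Sigma W^*)$ is at least a constant times $\det(1+\Sigma^*\Sigma)^{1/2}$. Indeed, for invertible
$\Sigma$ one may evaluate at $B'=0$, $W=1$ and $A'=-\Sigma(\Sigma^*\Sigma)^{-1/2}$, which lies in the complexification
of $V_n$, and the general case follows by continuity. The factors $\Lambda$ cost only a power of $1+\|X\|$.
Hence, for some $r_0$,
\[
\int da\,db\;e^{-\frac\gamma2\Tr(a^2+b^2)}(1+\|X\|)^{-r_0}\,\Theta<\infty .
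\]
In the dominating function substitute $(a,b)=t(a',b')$ with $t=1+\|X\|$, using the operator norm. This
leaves $X$ unchanged and has Jacobian $t^{2\dim V_n}$. Also $\Tr b^2\ge\Tr(a'^2+b'^2)$ and
$\Theta(a,b)\le\Theta(a',b')$. So $r=r_0+2\dim V_n$ suffices. \done

Put $z=\tan\theta$. The real eigenvalues are the angles at which $H(\theta)=A\cos\theta-B\sin\theta$ is singular,
and these form a stationary process on $\mathbb R/\pi\mathbb Z$. The origin in Theorem 2 is therefore a typical
point of the real axis. The case $n=1$ gives $E_N\sim\pi\rho\sqrt d$ with $\rho$ as in Table \ref{t1}. In class AI
the value of $\rho$ comes instead from multiplying the level density at zero, $\sim\sqrt N/\pi$, by the mean level
speed $2/\sqrt\pi$, in agreement with \cite{LL}.

For two real eigenvalues a smaller integral is available. Let their angular distance be
$\phi\in(0,\pi/2]$, and set $c=\cos\phi$, $s=\sin\phi$, $m=\nu(N-2)$, $x=s\sqrt m$. Let $\sigma\in V_1$ be the
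identity, or in class D the imaginary Pauli matrix. For a $\nu\times\nu$ contraction $T$ over $\F$ and
$v\in\mathbb R^2$ put
\[
\delta_c=\det(1-c^2T^*T),\quad\delta=\delta_1,\quad\tau=\nu^{-1}\Tr\sigma T\sigma T^*,\quad
L=T(1-T^*T)^{-1/2},\quad\alpha_j=\delta_c^{1/\nu}v_j/x ,
\]
\[
U_c(q)=\det\begin{pmatrix}\alpha_11\otimes\sigma+iq_{11}\otimes1&ic\,q_{12}\otimes T\\
ic\,q_{21}\otimes T^*&\alpha_21\otimes\sigma+iq_{22}\otimes1\end{pmatrix}^{\gamma}.
\]
This is a polynomial with leading term $(\alpha_1\alpha_2)^\beta$. We claim that for $N\ge4$ the two-point function is
\begin{equation}\label{two}
\rho_N^{(2)}(\phi)=D_N\,s^{3\beta}\int dT\,\frac{\delta^\omega\delta_c^{-2\kappa}}{\det(1+s^2L^*L)^{\gamma m}}
\int dv\;\delta^{2/\nu}|v_1v_2|\,e^{-\frac\kappa4(v_1^2+v_2^2-2c\tau v_1v_2)}\,\Phi ,
\qquad\Phi=\Big\langle\det(iQ)^{\gamma m}U_c\Big(\frac{Q+iQ'}{\sqrt m}\Big)\Big\rangle .
\end{equation}
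Here $D_N$ does not depend on $\phi$, $c_{11}=c_{22}=1$, $c_{12}=c$, and $Q'$ is an independent copy of $Q$. In class
AI the formula holds for the $\epsilon$-weighted function, with $v_1v_2$ in place of $|v_1v_2|$.

To derive (\ref{two}), apply the Kac--Rice formula to the matrices $H_1,H_2$ at the two angles. Their joint
density is proportional to $s^{-\dim V_N}\exp(-\gamma\Tr(H_1^2+H_2^2-2cH_1H_2)/2s^2)$. The singular matrices,
parametrized by their kernel $P$ and their restriction $H'$ to $P^\perp$, have surface element proportional to
$|\det H'|^\kappa dP\,dH'$. Given the kernels $P_1,P_2$, let $u_j$ be a random orthonormal frame of the complement of
$P_j$ in $P_1+P_2$. Then $T=u_1^*u_2$ is distributed as a corner of a Haar matrix, with density proportional to
$\delta^{\gamma m+\omega}$ \cite{Fo}. Write
\[
H_j=sv_j\,u_j\sigma u_j^*+w_ju_j^*+u_jw_j^*+K_j ,
\]
with $w_j$ and $K_j$ supported on $(P_1+P_2)^\perp$. The velocity at the first angle is $(H_2-cH_1)/s$, and similarly
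at the second, so the product of the two normal speeds is $\delta^{2/\nu}|v_1v_2|$. Normalizing the Gaussian
integrals over $w_j,K_j$, and changing variables to $v_j$, leaves the factor $s^{-\beta}\delta_c^{-\gamma m}$. Note that
$\delta_c/\delta=\det(1+s^2L^*L)$. The matrices $s^{-1}w_1(1-c^2TT^*)^{1/2}$ and $s^{-1}w_2(1-c^2T^*T)^{1/2}$ are standard with
cross covariance $cT$. They can be written as $Wo_1,Wo_2$, where $o_j^*o_j=1$ and $o_1^*o_2=cT$. Taking Schur complements,
\[
\prod_j(\det H_j')^\kappa=s^{4\beta}\delta_c^{-2\kappa}\,m^\beta(\alpha_1\alpha_2)^\beta
\prod_j\det(K_j-W\Sigma_jW^*)^\kappa,\qquad\Sigma_j=\frac{o_j\sigma o_j^*}{\sqrt m\,\alpha_j}.
\]
The Lemma and the identity $\det(1+UV)=\det(1+VU)$ now give (\ref{two}).

Let $N\to\infty$ with $x$ fixed. The Laplace estimate used for Theorem 2 shows that the limiting two-point function,
written $\rho^2R(x)$, satisfies
\begin{equation}\label{R}
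R(x)\propto x^{3\beta}\int dT\,\delta^{\omega+2/\nu-2\kappa}e^{-\gamma x^2\Tr L^*L}
\int dv\,|v_1v_2|\,e^{-\frac\kappa4(v_1^2+v_2^2-2\tau v_1v_2)}
\int_{{\cal M}_2}dq\;e^{-\frac\gamma2x^2\Tr q_{12}q_{21}}\,U_1(q).
\end{equation}
Block diagonal conjugation reduces $q$ to a direct sum of $2\times2$ reflections with diagonal entries
$\pm\lambda_j$. These are tensored with $1_2$ in class AI and with $\sigma$ in class D. The laws of the $\lambda_j$ are the
Jacobi ensembles of \cite{Du}. In classes AI, A and AII there are $\beta$ variables in $[-1,1]$, with density
proportional to $\prod_{j<k}|\lambda_j-\lambda_k|^{4/\beta}\prod_j(1-\lambda_j^2)^{2/\beta-1}$, and
\begin{equation}\label{UW}
U_1=\prod_j\big[(\alpha_1+i\lambda_j)(\alpha_2-i\lambda_j)+(1-\lambda_j^2)\tau\big].
\end{equation}
In class D there are two variables in $[0,1]$, with density proportional to $(\lambda_1^2-\lambda_2^2)^2$, and
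\begin{equation}\label{UD}
U_1=\prod_j\big[(\lambda_j^2+\alpha_1^2)(\lambda_j^2+\alpha_2^2)+(1-\lambda_j^2)^2\tau^2
+(1-\lambda_j^2)(\lambda_j^2\Tr TT^*+2\tau\alpha_1\alpha_2)\big].
\end{equation}
In all cases the last exponential in (\ref{R}) is $\exp(-x^2\sum_j(1-\lambda_j^2)/2\nu)$.

The variance of the total number of real eigenvalues involves all separations, and so needs more than the local limit.

\state{Theorem 3}{\it In classes A, AII and D, $\rho_N^{(2)}(\phi)=(E_N/\pi)^2(1+O(x^{-2}))$ uniformly for large $N$ and
$x\ge1$. Consequently (\ref{R}) is normalized by $R(\infty)=1$, and}
\begin{equation}\label{chi}
\lim_{N\to\infty}\frac{{\rm Var}_N}{E_N}=1+2\rho\int_0^\infty(R(x)-1)\,dx .
\end{equation}

\pf We first estimate $\langle\det(iQ)^{\gamma m}u(q)\rangle$ for a polynomial $u$, where $q=Q/\sqrt m$. We may take
$c>0$, as $c=0$ follows by continuity. The exponential weight is $e^{-mf_1-m'f_2}$, with
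\[
f_1=\tfrac\gamma2\Tr(q^2-1-\log q^2),\qquad f_2=\gamma\Tr q_{12}q_{21},\qquad m'=m(1/c-1).
\]
Both $m$ and $m'$ are at least $x^2/2$. The common zeros of $f_1,f_2$ are the matrices $q_0=q_1\oplus q_2$ with $q_j^2=1$.
Near them write $q=e^\eta(q_0+\xi+\xi')e^{-\eta}$. Here $\xi$ is block diagonal and $\xi'$ is off diagonal, both
commuting with $q_0$, while $\eta$ is off diagonal, anti-Hermitian and anticommutes with $q_0$. Then $f_1$ is a positive
definite quadratic form in $(\xi,\xi')$, and $f_2$ is one in $(\xi',\eta)$, each with smoothly varying coefficients.
The variables $\xi,\xi',\eta$ have scales $m^{-1/2}$, $(m+m')^{-1/2}$, $m'^{-1/2}$, all of which are $O(1/x)$. The first
corrections to the Gaussian approximation are odd, so its relative error is $O(x^{-2})$. Outside this neighbourhood
one of $f_1,f_2$ is bounded below. Laplace's method for the other then shows that the contribution is smaller than the
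main term by any power of $x$.

Label the components by $k_j=\frac12\Tr q_j$. The variables $\xi'$ and $\eta$ have real dimensions
$2\beta\pm4\gamma k_1k_2$. Each of these contributes $(1\pm c)^{-1/2}$ relative to its value at $c=0$. A component
therefore contributes
\[
A_{k_1}A_{k_2}\,s^{-2\beta}\Big(\frac{1-c}{1+c}\Big)^{2\gamma k_1k_2}\big(\bar u+O(x^{-2})\big),
\]
where $\bar u$ is the mean of $u$ over it and the $A_k$ do not depend on $c$. Comparing the dimensions of the components
gives $|A_k/A_0|=O(m^{-\gamma k^2})$. Relative to $k_1=k_2=0$, the terms with $k_1k_2\ne0$ are thus
$O(x^{-4\gamma|k_1k_2|})=O(x^{-2})$. The remaining leading terms depend on $c$ only through $s^{-2\beta}$.

The polynomial $U_c$ is even in $T$. At $T=0$, $\alpha=0$ it equals $1$ on the components with $k_1=k_2=0$. Averaging over
$Q'$ changes its coefficients by $O(1/m)$. Hence
\[
\Phi=B_Ns^{-2\beta}\Big\{1+\ell(\alpha)+O\big((x^{-2}+\|T\|^2+|\alpha|^2)(1+|\alpha|)^{2\beta}\big)\Big\},
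\]
with $B_N$ independent of $\phi$ and $\ell$ linear. The term $\ell$ drops out of (\ref{two}) under $v\mapsto-v$.

Now use $L$, which has real dimension $\beta$, as the variable of integration. The weight
$\det(1+s^2L^*L)^{-\gamma m}$ has total mass proportional to $s^{-\beta}$, and under it $\langle\|L\|^j\rangle=O(x^{-j})$.
The other factors, integrated over $v$, equal a constant times $1+O(x^{-2}+\|L\|^2+\|L\|^C)$ for a fixed $C$. The powers of
$s$ cancel, and so $\rho_N^{(2)}=D_N'(1+O(x^{-2}))$ with $D_N'$ independent of $\phi$.

To identify $D_N'$ take $\phi=\pi/2$, where $H_1,H_2$ are independent. Replace the product of speeds
$\delta^{2/\nu}|v_1v_2|$ in (\ref{two}) by the square of the mean speed. The result is exactly $(E_N/\pi)^2$. By the
estimate just made it is also $D_N'(1+O(1/m))$. This proves the first assertion. Finally,
\[
{\rm Var}_N=E_N+2\pi\int_0^{\pi/2}\big(\rho_N^{(2)}(\phi)-(E_N/\pi)^2\big)d\phi .
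\]
Theorem 2 controls bounded $x$ and the uniform estimate controls the tail, which gives (\ref{chi}). \done

In class D the integrals can be carried out. Write $y=x^2$ and
\[
l=l(x)=\int_0^1e^{-x^2(1-\lambda^2)/2}d\lambda,\qquad e_0=e^{-t^2/2},\qquad e_1=\int_t^\infty e^{-u^2/2}du .
\]

\state{Theorem 4}{\it For pencils of real antisymmetric $2N\times2N$ Gaussian matrices, (\ref{main}) holds, and
\begin{equation}\label{RD}
R(x)=\frac{\pi x^2}8+\frac14\int_0^\infty\frac{P_1-P_2}{(x^2+t^2)^2}\,dt ,
\end{equation}
where
\begin{align*}
P_1={}&te_0^2\big\{(t^2+y)(3t^2+y-2)-l\,[(y+3)t^4+2(y+1)t^2-y^3-5y^2-2y]+4l^2t^2\big\}-4y^2te_1^2\\
&+e_0e_1\big\{y^2-2y-(y^2+6y+6)t^2-(4y+3)t^4-3t^6\big\}\\
&+e_0e_1\,l\,\big\{(y+3)t^6+(5y+3)t^4+(6+8y-y^2-y^3)t^2+y^3+5y^2+2y\big\},\\
P_2={}&\sqrt{\tfrac\pi2}\,y\,\big\{e_0[2t^4+(3y-2)t^2+y^2-2y-4]
-e_0\,l\,[(y+2)t^4+(y^2+3y-2)t^2-y^2-6y-4]-2yte_1\big\}.
\end{align*}
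The repulsion is linear: $R(x)\sim(\pi^3/12)\rho x$ as $x\to0^+$.}

\pf In (\ref{R}) put $p=\Tr L^TL$, $r=\det L$, $\xi=\sqrt\delta\,v_1v_2/x^2$ and $\eta=(v_1^2+v_2^2)/x^2$. Then
$\delta^{-1}=1+p+r^2$, $\tau=r\sqrt\delta$, and $dT\propto\delta^{5/2}dp\,dr$ on $p\ge2|r|$. Set
${\cal S}=p+\eta-2r\xi$ and ${\cal D}=r+\xi$. Each factor in (\ref{UD}) becomes
$\delta(\lambda_j^4+{\cal S}\lambda_j^2+{\cal D}^2)$. With both factors $\delta$ absorbed, the measure in $T$ and $v$ is a multiple of
\[
x^{16}e^{-x^2{\cal S}/2}\,\frac{|\xi|\,dp\,dr\,d\xi\,d\eta}{\sqrt{\eta^2-4\xi^2/\delta}},\qquad
\eta^2-4\xi^2/\delta=({\cal S}-p+2{\cal D}\xi)^2-4\varrho^2\xi^2,\qquad\varrho^2=1+{\cal S}+{\cal D}^2 .
\]
From $\eta\ge2|\xi|(1+|r|)$ we get ${\cal S}\ge2|{\cal D}|$, and by symmetry we may take ${\cal D}\ge0$. So write
${\cal S}=\mu_1^2+\mu_2^2$ and ${\cal D}=\mu_1\mu_2$ with $\mu_1\ge\mu_2\ge0$. Put $\vartheta_j=\arctan\mu_j$ and
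$\vartheta_\pm=\vartheta_1\pm\vartheta_2$, so that $\varrho\cos\vartheta_\pm=1\mp{\cal D}$ and $\varrho\sin\vartheta_\pm=\mu_1\pm\mu_2$.
Integrating over $p$, the density of $({\cal S},{\cal D})$ is
\[
\int|\xi|\,{\rm arccosh}\frac{{\cal S}-2|{\cal D}-\xi|+2{\cal D}\xi}{2\varrho|\xi|}\,d\xi
=\frac{\varrho^2}8\Big[\sin\vartheta_-\int_0^{\vartheta_+}|\cos\vartheta_--\cos\psi|\,d\psi
+\sin\vartheta_+\int_0^{\vartheta_-}(\cos\psi-\cos\vartheta_+)\,d\psi\Big].
\]
The left side is taken where the argument exceeds $1$. To obtain the right side, integrate by parts and substitute
$2\xi=\varrho(\cos\vartheta_--\cos\psi)$ for $\xi<{\cal D}$, and $2\xi=\varrho(\cos\psi-\cos\vartheta_+)$ for $\xi>{\cal D}$.
The value is $w/4$, where
\[
w=(\mu_1-\mu_2)^2-\mu_1(1-\mu_2^2)(\vartheta_1-2\vartheta_2)-\mu_2(1-\mu_1^2)\vartheta_2 .
\]
Therefore
\begin{equation}\label{four}
R(x)=\frac{x^{16}}{64}\int_{\mu_1>\mu_2>0}\!\!d\mu\;(\mu_1^2-\mu_2^2)\,w\,e^{-y(\mu_1^2+\mu_2^2)/2}
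\int_{[0,1]^2}\!d\lambda\;(\lambda_1^2-\lambda_2^2)^2e^{-y(2-\lambda_1^2-\lambda_2^2)/2}\prod_{j,k}(\lambda_j^2+\mu_k^2).
\end{equation}
The constant is fixed by $R(\infty)=1$. For small $\mu$ one has $w\sim\frac13(\mu_1^4+6\mu_1^2\mu_2^2-8\mu_1\mu_2^3+\mu_2^4)$, and
the $\mu$ and $\lambda$ integrals are each asymptotic to $8x^{-8}$. For large $\mu$ one has
$w\sim\frac\pi2\mu_1\mu_2(\mu_1-\mu_2)$. As $x\to0$ the two integrals then give $60\pi\sqrt{\pi/2}\,x^{-15}$ and $8/45$, and
this is the stated slope.

Next let ${\bf g}(\mu)$ have components $(-1)^k\partial_\mu^{2k-3}e^{-y\mu^2/2}$, $k=0,\dots,3$, where negative powers denote
antiderivatives vanishing at $+\infty$. Define
\begin{align*}
{\bf a}&=e^{-y/2}\int_0^1{\bf g}'''(i\lambda)\,d\lambda=(l,\ y,\ 3y^2+y^3,\ 15y^3+10y^4+y^5),\\
{\bf b}&=e^{-y/2}\int_0^1(1-\lambda^2)\,{\bf g}'''(i\lambda)\,d\lambda=(l+(l-1)/y,\ 2-2l,\ 2y^2,\ 10y^3+2y^4),
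\end{align*}
and write $[{\bf u},{\bf v}]=\det({\bf a},{\bf b},{\bf u},{\bf v})$. The integrand of (\ref{four}) contains the Vandermonde
determinant of $\lambda_1^2,\lambda_2^2,-\mu_1^2,-\mu_2^2$. Expressing it through ${\bf g}'''$ gives
\[
R=-\frac{I}{32x^8},\qquad I=\int_{\mu_1>\mu_2>0}w\,[{\bf g}'''(\mu_1),{\bf g}'''(\mu_2)]\,d\mu .
\]
Put $h=[{\bf g}',{\bf g}]$ and ${\bf c}=2{\bf g}(0)-{\bf g}''(0)$. The term $(\mu_1-\mu_2)^2$ of $w$ contributes
$2\int[{\bf g}''',{\bf g}]=-2h'(0)-2\int[{\bf g}'',{\bf g}']$. In the other terms integrate over the variable that is not inside
the arctangent. They contribute
\[
\int_0^\infty\arctan\mu\;[{\bf g}''',\,4\mu{\bf g}-2(1+\mu^2){\bf g}'-\mu{\bf c}]\,d\mu .
\]
Apart from the term in ${\bf c}$, the bracket is the derivative of $-2\{(1+\mu^2)[{\bf g}'',{\bf g}']-2\mu h'+2h\}$.
Integrating by parts, and using $(\mu\arctan\mu)''=2(1+\mu^2)^{-2}$, we find
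\[
I=-2h'(0)+\int_0^\infty\frac{[{\bf g}',8{\bf g}-2{\bf c}]}{(1+\mu^2)^2}\,d\mu .
\]
With $t=x\mu$, expansion of the determinants gives $h=-x^5P_1$, $[{\bf c},{\bf g}']=4x^5P_2$ and $h'(0)=2\pi x^{10}$. This
proves (\ref{RD}).

It remains to integrate over $x$. Let ${\cal G}(x,t)$ be the integrand in (\ref{RD}). It is even in $x$. It is bounded
near the origin, because $P_1$ and $P_2$ vanish there to fourth order. For large $x$ it is $a_2(t)x^2+a_0(t)+O(x^{-2})$,
with Gaussian decay in $t$. Since $R(\infty)=1$,
\[
2\int_0^\infty(R-1)\,dx=\frac14\int_0^\infty{\cal J}(t)\,dt,\qquad{\cal J}(t)=\int_{\mathbb R}({\cal G}-a_2x^2-a_0)\,dx .
\]
Put $c_0=\sqrt{\pi/2}$ and
\[
\tilde l(x)=\frac1{ix}\int_0^\infty e^{ikx-k^2/2}dk=l-ic_0\,\frac{e^{-x^2/2}}x .
\]
The even part of $\tilde l$ is $l$, and that of $\tilde l^2$ is $l^2-c_0^2e^{-x^2}/x^2$. Replace $l$ by $\tilde l$ in
${\cal G}$, take finite parts at $x=0$, and close the contour in the upper half plane. There $\tilde l$ has an asymptotic
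expansion in even powers of $1/x$, so infinity contributes nothing. Three terms arise.

The half residue at $x=0$ gives $3\pi c_0[(2/t-t)e_0^2+(t^2+1+2/t^2)e_0e_1]$.

The correction to $l^2$ gives $2\pi^{3/2}[(2-3/t^2)e_2-3e_0^2/t]$, where $e_2=\int_t^\infty e^{-u^2}du$. This follows by partial
fractions from $\int_{\mathbb R}e^{-x^2}(x^2+t^2)^{-1}dx=2\sqrt\pi\,e^{t^2}e_2/t$.

At $x=it$ we have $\tilde l=-e_1/(te_0)$, and ${\bf a},{\bf b}$ become multiples of ${\bf g}''$ and ${\bf g}-\mu{\bf g}'$ at
$\mu=t/x$. Hence $P_1$, $\partial_tP_1$ and $\partial_tP_2$ vanish there, while $P_2=4c_0t[te_0+(1-t^2)e_1]$. The double pole
thus gives $\frac\pi{2t}\frac d{dt}(P_2|_{x=it}/t)=-4\pi c_0e_1$.

The sum of the three terms is
\[
{\cal J}=\frac d{dt}\,\frac{6\pi^{3/2}e_2-6\pi c_0e_0e_1}t+4\pi^{3/2}e_2-\pi c_0\big[3te_0^2+3(1-t^2)e_0e_1+4e_1\big].
\]
The derivative integrates to $6\pi^{3/2}-6\pi c_0$. The functions $e_2$, $te_0^2$ and $(1-t^2)e_0e_1$ each have integral $1/2$,
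and $e_1$ has integral $1$. So $\int{\cal J}=\pi^{3/2}(8-13/\sqrt2)$. With $\rho=\sqrt2\,\pi^{-3/2}$, formula (\ref{chi}) gives
$1+2\sqrt2-13/4=2\sqrt2-9/4$. \done

We return to class AI, where the sign $\epsilon$ has still to be removed. From here on the eigenvalues are multiplied by
$\sqrt N$. Let $\hat\rho$ be the density of the signed measure (\ref{limit}), and let $n(x)$ be the number of real eigenvalues
in $[0,x]$. Put
\[
k(x)=\int_0^\infty e^{-x^2\sinh^2\eta/4}\,\sech^2\eta\,d\eta .
\]

\state{Theorem 5}{\it For pencils of real symmetric Gaussian matrices,
\begin{equation}\label{spin}
\lim_{N\to\infty}\langle(-1)^{n(x)}\rangle=4\pi^{-3/2}\int_x^\infty k(u)l(u)\,du .
\end{equation}
All the unweighted correlations converge. On sets without real points the limit is $\hat\rho$. If $\varphi$ is as in
Theorem 2 and is carried by sets of a fixed size with $r\ge1$ real points $x_1<\dots<x_r$, then
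\begin{equation}\label{inv}
\lim_{N\to\infty}\Big\langle\sum_S\varphi(S)\Big\rangle=\lim_{\ell\to\infty}\frac1\ell\int_\ell^{2\ell}dx_{r+1}
\sum_J2^{|J|}\int dS\,\varphi(S)\prod_{i\in J}\int_{x_i}^{x_{i+1}}dy_i\;\hat\rho\big(S\cup\{y_i\}_{i\in J}\big).
\end{equation}
Here $J$ runs over the subsets of $\{1,\dots,r\}$ whose complement is a disjoint union of pairs $\{i,i+1\}$.}

\pf Use (\ref{R}) and (\ref{UW}), with $v_1v_2$ for $|v_1v_2|$. Substitute $L=u/x$ and
$v_{1,2}=(p\pm h)/\sqrt{1-\tau}$. This shows that $\hat\rho(\{0,x\})$ is proportional to
\[
\int du\,dp\,dh\int_0^1d\lambda\;(p^2-h^2)(p^2-h^2+u^2+x^2\lambda^2)(1-\lambda^2)\,
e^{-\frac12[p^2+h^2+u^2(1+2h^2/x^2)+x^2(1-\lambda^2)]} .
\]
Integrate over $p$ and $u$, and put $h=x\sinh\eta/\sqrt2$ and $l_j=\int_0^1(1-\lambda^2)^je^{-x^2(1-\lambda^2)/2}d\lambda$.
Up to a constant we get
\[
x\int_0^\infty d\eta\,e^{-h^2/2}\Big\{\big[3-2h^2+h^4+(1-h^2)\sech^2\eta\big]l_1+x^2(1-h^2)(l_1-l_2)\Big\}.
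\]
Differentiating $h^{2j}e^{-h^2/2}\tanh\eta$ shows that $h^{2j+2}$ may be replaced by $(2j+\sech^2\eta)h^{2j}$ under the
integral. Integration by parts in $\lambda$ gives $x^2(l_1-l_2)=2l-3l_1$. With $k_0=\int_0^\infty e^{-h^2/2}d\eta$, the expression
becomes
\[
x\,[4kl_1+2(k_0-k)l]=-4(kl)' .
\]
So $\hat\rho(\{0,x\})=-C(kl)'(x)$ for a constant $C$.

Suppose that a real interval, or a disk centred on the real axis, contains $n_0$ eigenvalues. Then
\begin{equation}\label{binom}
\sum_{|S|=2j}\epsilon(S)=\binom{\lfloor n_0/2\rfloor}{j},
\end{equation}
the sum being over sets $S$ inside it. To see this, pair its real eigenvalues consecutively. If $S$ contains exactly one
member of some pair, exchanging the first such member for its partner reverses $\epsilon$. The remaining sets are unions of
these pairs and of conjugate pairs, and have $\epsilon=1$.

The case $j=1$ gives $\langle\lfloor n(x)/2\rfloor\rangle\to C(x-\int_0^xkl)$. Since $\langle n(x)\rangle\to\rho x$, letting
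$x\to\infty$ shows that $C=\rho/2$. Now $(-1)^n=1-2n+4\lfloor n/2\rfloor$, so the limit in (\ref{spin}) is $1-2\rho\int_0^xkl$.
Integrating first over $x$ and then over $\lambda$,
\[
\int_0^\infty kl\,dx=\sqrt{\frac\pi2}\int_0^\infty\sech^2\eta\,\arctan\frac{\sqrt2}{\sinh\eta}\,d\eta=\frac{\pi^{3/2}}4=\frac1{2\rho}.
\]
This proves (\ref{spin}), and in particular the limit there tends to $0$ as $x\to\infty$.

Let $\varsigma(x)=(-1)^{\#\{\text{real eigenvalues}\,\le x\}}$ and $s_i=\varsigma(x_i)$. If a set has $2j$ real points, its sign
$\epsilon$ is $(-1)^j$ times the product of $\varsigma$ over them. Put $d_i=s_i+s_{i+1}$ for $i<r$, and $d_r=s_r$. The products
$\Pi_i=s_i\cdots s_r$ satisfy $\Pi_i=d_i\Pi_{i+1}-\Pi_{i+2}$, and hence
\[
s_1\cdots s_r=\sum_J(-1)^{(r-|J|)/2}\prod_{i\in J}d_i .
\]
For $i<r$ we have $d_i=-2\sum\varsigma(y)$, summed over the real eigenvalues $y$ in $(x_i,x_{i+1})$. For $i=r$ the same holds
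with the extra term $\varsigma(x_{r+1})$. Multiplying by $s_1\cdots s_r$ gives
\[
1=\sum_J2^{|J|}\sum_{x_i<y_i<x_{i+1},\ i\in J}\epsilon(S\cup\{y_i\})+\varsigma(x_{r+1})\,\Delta(S),
\]
where $|\Delta(S)|\le3^r$ and $\Delta(S)$ does not depend on $x_{r+1}$. Multiply by $\varphi(S)$, sum over $S$, and average over
$x_{r+1}\in[\ell,2\ell]$. By Theorem 2 the mean of the first term converges as $N\to\infty$ to the expression under the limit in
(\ref{inv}). By (\ref{binom}) and Theorem 2, the number of eigenvalues in a fixed disk has all moments bounded in $N$. The
Cauchy--Schwarz inequality then bounds the mean of the second term by a constant times the $L^2$ norm of
$\ell^{-1}\int_\ell^{2\ell}\varsigma$. By (\ref{spin}) and stationarity this tends to $0$ when $N\to\infty$ and then
$\ell\to\infty$. \done

The proof also shows that $\hat\rho(\{0,x\})\sim\frac12\pi^{-3/2}x\log(1/x)$ for small $x$. This is a lower bound for the
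two-point function, so the repulsion in class AI is weaker than linear.

Together with the Pfaffian solution of class BDI \cite{FN,BS,FM}, Theorems 2 and 5 determine the limiting correlations at the
real axis for Gaussian pencils in all five classes. Theorem 4 gives the counterpart for fermion parity switches of the
variance law (\ref{gin}). We have not evaluated (\ref{chi}) in closed form in classes A and AII, and we have not proved it in
class AI. Nor do we prove that the fixed metric and scattering matrix ensembles simulated in \cite{XK,Be} have the same limits
as the pencils, although this is to be expected.

\end{document}
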